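# Feasibility Suffices for Correlated Equilibria in Markov Games with Shared Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety requirements in multi-agent reinforcement learning, such as collision avoidance, are constraints that all agents share. Existence theorems for equilibria of general-sum constrained Markov games rely on Slater-type conditions, which such requirements often violate. Potential games are an exception, since there a feasible maximizer of the potential is an equilibrium. We show that once the agents can correlate their actions, neither a potential nor a Slater condition is needed. *Every feasible finite Markov game with shared convex constraints, finite-horizon or discounted, has an exact correlated equilibrium in Markov policies.* The equilibrium is supported by a price that is common to all agents and is bounded independently of the constraints. Correlation is essential: a strictly feasible $3\times3$ game with one shared constraint can lack even approximate Nash policies. For finite-horizon games with one constraint, we compute an exactly feasible $\varepsilon$-equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$, again assuming only feasibility.

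## 1 Introduction

*Constrained Markov Games* (CMGs; Altman and Shwartz, 2000) model self-interested agents who must keep expected costs below given thresholds. In many applications the constraints are *shared*: vehicles must not collide, or firms must jointly respect an emission cap. Before we try to learn an equilibrium of such a game, we need to know that one exists.

The standard existence theorems assume that each agent can *strictly* satisfy the constraints *on its own*, whatever the others do. This strong Slater condition fits shared constraints poorly. One vehicle cannot stop two others from colliding, and if collisions are forbidden outright, no policy is strictly feasible. For correlated equilibria, Ni et al. (2025) showed that a weaker condition is enough when the constraints are shared. This leaves the question of whether anything beyond feasibility is needed.

Alatur et al. (2023) need nothing more in *potential* games. They start from a feasible policy, let one agent improve at a time, and charge each improvement to a bounded potential. They also observe that a penalty for a shared constraint, being the same for all agents, simply becomes part of the potential. We carry this idea to games that have no potential, by letting the common penalty play that role alone. Our contributions are as follows:

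1. We show that Nash policies, even approximate ones, need not exist in a strictly feasible game with one shared constraint (Section 4).
2. We prove that every feasible CMG with shared constraints has a correlated equilibrium that resists all feasible randomized and history-dependent deviations (Section 5).
3. We show that a common price of size $\mathcal O(H\sum_i|\mathcal A_i|^2)$ supports this equilibrium, where $H$ is the horizon and $\mathcal A_i$ is agent $i$'s action set. At least linear growth in the number of actions is necessary (Section 5).
4. We give an algorithm for finite-horizon games with one constraint whose running time is polynomial in the input size and $\log(1/\varepsilon)$ (Section 6).

## 2 Related Work

**Constrained Nash Equilibria:** Rosen (1965) proved existence, with common multipliers, for concave games with a jointly convex feasible set. Expected-cost constraints on independent policies are not jointly convex. Existence results for general-sum CMGs assume a Slater condition for each agent (Altman and Shwartz, 2000; Jaśkiewicz and Nowak, 2022; Dufour and Prieto-Rumeau, 2024). Jordan and Kamgarpour (2026) study constraints that are concave in each agent's strategy, and we return to their work in Section 4.

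**Constrained Correlated Equilibria:** Chen et al. (2022) and Bernasconi et al. (2023) extend correlated equilibria (Aumann, 1974) to constrained Markov games and one-shot games, respectively, under strong Slater conditions. Ni et al. (2025) show that such a condition cannot be dropped when agents have individual constraints, and they relax it for shared ones.

Boufous et al. (2023, Theorem 2) give an existence statement for one-shot games with any nonempty compact convex feasible set. It concerns *deterministic* deviations, which is a weaker requirement under constraints. For example, take a lone agent whose reward and cost both equal its action $a\in\{0,1\}$, with threshold $1/2$. Always playing $0$ resists deterministic deviations, although the agent could safely earn $1/2$. We allow randomized deviations, as the three works above do, and we do not use this statement.

On the computational side, Bernasconi et al. (2023) optimize over approximate equilibria of one-shot games with fixed numbers of agents and constraints. Their running time is polynomial in $1/\varepsilon$ and in the inverse Slater margin. With individual constraints, finding an equilibrium is PPAD-complete in general (Bernasconi et al., 2025).

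**Techniques:** Our use of the minimax theorem follows Hart and Schmeidler (1989), and we read the dual variables as Markov chains, as in Myerson (1997). The price player goes back to Arrow and Debreu (1954). The stability of potential maximizers under perturbations is studied by Ui (2001) and Candogan et al. (2013); Lemma 3 is an exact statement in that spirit. Our auxiliary lemmas combine the polygon method of Dmitriev and Dynkin (1946) with a Hankel operator bound from control theory (Boyd and Doyle, 1987; Glover et al., 1988).

## 3 Background and Problem Definition

**Notation:** We write $[n]=\{1,\dots,n\}$, $\Delta_X$ for the distributions on a finite set $X$, and $\delta_x$ for the point mass at $x$. Measures are row vectors and functions are column vectors.

### 3.1 Markov Games

An $n$-agent Markov game has a finite state space $\mathcal S$ and finite action sets $\mathcal A_i$, with $\mathcal A=\times_i\mathcal A_i$. It also has rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$, an initial distribution $\mu$ and transition probabilities $\mathcal P(s'|s,a)$. We treat two settings at once.

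- *Finite horizon:* $\mathcal S$ is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, so that the state records the time. Play starts in $\mathcal S_1$, advances one layer per step and stops after $\mathcal S_H$.
- *Discounted:* $\sum_{s'}\mathcal P(s'|s,a)=\gamma<1$, and play stops with the remaining probability. Here we set $H=1/(1-\gamma)$.

**Policies and Deviations:** A *policy* is a map $\pi:\mathcal S\to\Delta_{\mathcal A}$, and $\Pi$ is the set of policies. In state $s$, a mediator draws $a\sim\pi(\cdot|s)$ and privately recommends $a_i$ to agent $i$. A *deviation* $\phi$ of agent $i$ is any randomized rule that picks its action from the full history of earlier steps, the current state and its own current recommendation. We write $\phi\diamond\pi$ for the resulting play when the other agents obey.

**Value Functions:** For $\sigma=\pi$ or $\sigma=\phi\diamond\pi$, the *occupancy measure* $\rho^\sigma(s,a)$ is the expected number of steps in which $a$ is played in $s$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V^f(\sigma)=\langle\rho^\sigma,f\rangle$. We denote by $Q^{f,\pi}(s,a)$ the expected total of $f$ when $a$ is played in $s$ and $\pi$ is followed afterwards. With $\rho(s)=\sum_a\rho(s,a)$, define
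$$\mathcal D=\Big\{\rho\ge0:\ \rho(s')=\mu(s')+\sum_{s,a}\rho(s,a)\mathcal P(s'|s,a)\ \ \forall s'\Big\}.$$

**One-Shot Games:** A distribution $z\in\Delta_{\mathcal A}$ is a *$\tau$-CE* of the game with payoffs $(u_i)_{i\in[n]}$ if
$$\sum_a z(a)\big[u_i(\beta(a_i),a_{-i})-u_i(a)\big]\le\tau\qquad\forall i\in[n],\ \forall\beta:\mathcal A_i\to\mathcal A_i.$$
A *CE* is a $0$-CE. The following facts are standard (Altman, 1999), and Appendix A recalls the proofs.

**Lemma 1.**

(a) *$\mathcal D$ is compact and contains all occupancy measures. If $\rho\in\mathcal D$ and $\rho(s,a)=\rho(s)\pi(a|s)$ for all $s,a$, then $\rho=\rho^\pi$.*

(b) *$Q^{f,\pi}$ is continuous in $\pi$. If $0\le f\le1$, then $0\le Q^{f,\pi}\le H$ and $|V^f(\pi)-V^f(\pi')|\le H^2\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.*

(c) *If $\pi(\cdot|s)$ is a $\tau$-CE of $(Q^{f_i,\pi}(s,\cdot))_{i}$ for every $s$, then $V^{f_i}(\phi\diamond\pi)\le V^{f_i}(\pi)+H\tau$ for every deviation $\phi$ of every agent $i$.*

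### 3.2 Markov Games with Shared Constraints

A *CMG with shared constraints* is a Markov game together with a closed convex set $\mathcal C\subseteq\mathcal D$. The main example is
$$\mathcal C=\{\rho\in\mathcal D:\ \langle\rho,c_j\rangle\le\alpha_j\ \ \forall j\in[k]\},\tag{1}$$
with costs $c_j:\mathcal S\times\mathcal A\to[0,1]$. A play $\sigma$ is *feasible* if $\rho^\sigma\in\mathcal C$, and the game is *feasible* if $\mathcal C\ne\emptyset$.

**Constrained Correlated Equilibrium:** A feasible policy $\pi$ is a *constrained $\varepsilon$-correlated equilibrium* if
$$V^{r_i}(\phi\diamond\pi)\le V^{r_i}(\pi)+\varepsilon$$
for every agent $i$ and every deviation $\phi$ of $i$ such that $\phi\diamond\pi$ is feasible. We omit $\varepsilon$ when it is $0$. If every $\pi(\cdot|s)$ is also a product distribution, we call $\pi$ an *$\varepsilon$-Nash policy*.

## 4 Nash Policies without a Potential?

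In a potential game with shared constraints, one feasible product policy guarantees a Nash policy (Alatur et al., 2023, Proposition 1). Without the potential, even strict feasibility does not.

**Proposition 1.** *There is a one-shot $3\times3$ game with one shared constraint that has a strictly feasible deterministic policy but no $\frac1{80}$-Nash policy.*

*Proof.* Take rock-paper-scissors on $\mathbb Z_3$, with $M(j,j-1)=1$, $M(j,j+1)=-1$ and $M(j,j)=0$. The rewards are $r_1=(1+M)/2$ and $r_2=1-r_1$. The cost is $1$ if the two actions differ and $0$ otherwise, and $\alpha=0.66$. Playing the same action is strictly feasible.

Put $\kappa=1/150$ and $\tilde y=y-\frac13\mathbf 1$. A product policy $(x,y)$ is feasible exactly when $\langle x,\tilde y\rangle=\langle\tilde x,\tilde y\rangle\ge\kappa$. Fix such a policy and let
$$b(y)=\max\{\langle x',My\rangle:\ x'\in\Delta_{\mathbb Z_3},\ \langle x',\tilde y\rangle\ge\kappa\}.$$
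Since $M$ is skew-symmetric, the two agents' best feasible gains add up to $(b(x)+b(y))/2$.

**A feasible response:** Let $t=\tilde y_j$ be the largest entry of $\tilde y$. Then $t\ge\kappa$. The entries of $\tilde y$ sum to zero, so they lie in $[-2t,t]$ and $\|\tilde y\|_2\le\sqrt6\,t$. In particular, $(My)_j\ge-3t$.

The vector $My$ is orthogonal to $\mathbf 1$ and to $\tilde y$, and has norm $\sqrt3\|\tilde y\|_2$. A unit vector orthogonal to $\mathbf 1$ has entries at least $-\sqrt{2/3}$, so $v=\frac13\mathbf 1+My/(\sqrt6\|My\|_2)$ is a distribution. It satisfies $\langle v,\tilde y\rangle=0$ and $\langle v,My\rangle=\|\tilde y\|_2/\sqrt2$. The response $\frac\kappa t\delta_j+(1-\frac\kappa t)v$ is therefore feasible, and
$$b(y)\ge-3\kappa+\Big(1-\frac\kappa t\Big)\frac{\|\tilde y\|_2}{\sqrt2}\ge\frac{\|\tilde y\|_2}{\sqrt2}-(3+\sqrt3)\kappa.$$

**The total gain:** The same bound holds for $x$. Since $\|\tilde x\|_2\|\tilde y\|_2\ge\kappa$, we obtain
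$$b(x)+b(y)\ge\sqrt{2\kappa}-2(3+\sqrt3)\kappa>1/20.$$
Hence some agent gains more than $1/80$. ∎

**Remark:** The utilities and the constraint above are bilinear. At every feasible point, the constraint has a nonzero gradient in each agent's strategy, also within the plane of the simplex. The example thus meets the hypotheses of Theorem 3.4 in the February 2026 version of Jordan and Kamgarpour (2026). That existence statement therefore needs a further assumption.

## 5 Existence of Constrained Correlated Equilibria

Allowing correlation does not immediately give existence. Without a Slater condition, the set of feasible deviations can jump as the policy varies, which breaks the usual best-response argument. Penalizing the costs is not enough either: a strict local minimum of the cost can be unsafe and yet be an equilibrium for all large penalties. We need to *select* equilibria of the penalized game near the *global* minimum of the penalty. All proofs for this section are in Appendix B.

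In a potential game, coordinate ascent from a good starting point makes such a selection. In a general game, the agents could collect gains along a cycle of unilateral moves while the penalty hardly changes. The next lemma limits this effect. A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums. A generator on $\mathcal A_i$ also acts on $\mathcal A$, by moving coordinate $i$ only.

**Lemma 2.** *Let $L_i$ be a generator on $\mathcal A_i$ for each $i$, and let $L=\sum_iL_i$. For every $z\in\Delta_{\mathcal A}$ and every $i$,*
$$\|zL_i\|_1\le4|\mathcal A_i|^2\,\|zL\|_1.$$

Thus the moves of different agents cannot cancel by more than a polynomial factor, whatever their rates. From now on, let
$$K=4H\sum_{i=1}^n|\mathcal A_i|^2.$$

**Lemma 3.** *Let $u_i:\mathcal A\to[0,H]$ for $i\in[n]$, and let $q:\mathcal A\to\mathbb R$ be arbitrary. The game with payoffs $(u_i-q)_i$ has a CE supported on $\{a:\ q(a)\le\min q+K\}$.*

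If the lemma failed, duality would give a random process of unilateral moves that is improving on average at every point of this set. We start the process at a minimizer of $q$ and restart it whenever it leaves the set. Because $q$ is common to all agents, its changes telescope like those of a potential, and each exit costs at least $K$. By Lemma 2, the gains in the $u_i$ cannot exceed this cost.

The equilibria selected in Lemma 3 form a convex set that depends on the payoffs with a closed graph. This lets us apply a fixed-point theorem, which gives our main result.

**Theorem 1.** *Consider a feasible CMG with shared constraints, finite-horizon or discounted. There are a policy $\pi\in\Pi$ and a price $p:\mathcal S\times\mathcal A\to\mathbb R$ with $\|p\|_\infty\le K+1$ such that:*

(i) *$\pi$ is feasible;*

(ii) *$V^p(\pi)=0$, and $\langle\rho,p\rangle\le0$ for all $\rho\in\mathcal C$;*

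(iii) *$V^{r_i-p}(\phi\diamond\pi)\le V^{r_i-p}(\pi)$ for every deviation $\phi$ of every agent $i$, feasible or not.*

*In particular, $\pi$ is a constrained correlated equilibrium.*

The bound on the price depends neither on $\mathcal C$ nor on the number of states. For linear constraints, we obtain a counterpart of Rosen's normalized equilibrium.

**Corollary 1.** *If $\mathcal C$ is given by (1), there is a single $\lambda\in\mathbb R^k_+$ with the following properties. The policy $\pi$ of Theorem 1 is a correlated equilibrium of the unconstrained game with rewards $r_i-\sum_j\lambda_jc_j$ and initial distribution $\mu$. Moreover, $\lambda_j(\alpha_j-V^{c_j}(\pi))=0$ for all $j$.*

The dependence of the price on the number of actions cannot be removed.

**Proposition 2.** *For every $m\ge3$, there is a feasible one-shot $m\times m$ game with shared constraints in which every pair $(\pi,p)$ satisfying (i) and (iii) has $\|p\|_\infty=\Omega(m)$.*

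## 6 Solving Markov Games with One Shared Constraint

We now consider finite-horizon games with one constraint $V^c(\pi)\le\alpha$, given as explicit tables of rational numbers. For a pair $x=(\lambda,\pi)$, the *stage game* at $s$ has payoffs $Q^{r_i-\lambda c,\pi}(s,\cdot)$. If $s\in\mathcal S_h$, it depends only on $\lambda$ and on the layers of $\pi$ after $h$.

Bisection on $\lambda$ yields a feasible and an infeasible equilibrium for almost the same multiplier. We cannot simply average them, because the equilibria of a Markov game do not form a convex set. Those of a single stage game do. We therefore continue the bisection one layer at a time, from the last layer to the first.

Let $Q^*$ be the optimal $Q$-function for minimizing $c$ over joint actions, and let $\mathrm{gap}(s,a)=Q^*(s,a)-\min_bQ^*(s,b)$. Let $\Lambda$ be the least positive integer such that $\Lambda\cdot\mathrm{gap}(s,a)>K$ for every positive gap. Set
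$$\eta=\frac{\varepsilon}{6(1+\Lambda)H^3},\qquad N=\Big\lceil\log_2\frac{2+\Lambda}\eta\Big\rceil,\qquad B=\Big\lceil\log_2\frac{2|\mathcal A|}\eta\Big\rceil.$$

The subroutine $\mathrm{Complete}(\lambda,\pi,h)$ keeps $\lambda$ and the layers $h,\dots,H$ of $\pi$, and fills in layers $h-1,\dots,1$ in that order. At each state, it finds a CE of the stage game by linear programming. It then rounds the entries down to multiples of $2^{-B}$ and puts the leftover mass on an action in the support of that CE. Rounding moves the distribution by at most $\eta$ in $\ell_1$ and does not enlarge its support.

> **Algorithm 1: Layered Bisection**
>
> 1. Set $x^-=(\lambda^-,\pi^-)\gets\mathrm{Complete}(0,\cdot,H+1)$. If $\pi^-$ is feasible, return it.
> 2. Set $x^+=(\lambda^+,\pi^+)\gets\mathrm{Complete}(\Lambda,\cdot,H+1)$, requiring each CE to be supported on actions of zero gap.
> 3. For phases $h=H+1,H,\dots,1$, repeat $N$ times:
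>    - Set $x\gets\mathrm{Complete}\big(\frac{\lambda^++\lambda^-}2,\frac{\pi^++\pi^-}2,h\big)$.
>    - If the policy of $x$ is feasible, set $x^+\gets x$. Otherwise, set $x^-\gets x$.
> 4. Return $\pi^+$.

Lemma 3 guarantees that the linear programs in Line 2 have solutions. As in Alatur et al. (2023, Example 1), the feasible starting point is a cost-minimizing policy, but here it must also be an equilibrium of the penalized game, up to rounding.

**Theorem 2.** *Given a feasible finite-horizon CMG with one shared constraint and $\varepsilon\in(0,1)$, Algorithm 1 returns a constrained $\varepsilon$-correlated equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$. The constraint is satisfied exactly.*

The proof is in Appendix C.

## 7 Conclusion

We showed that a finite Markov game with shared convex constraints has a constrained correlated equilibrium if and only if it is feasible, and that the same statement fails for Nash policies. Two questions remain open. First, for one-shot games with two agents and $m$ actions each, we only know that the worst-case price lies between $\Omega(m)$ and $\mathcal O(m^2)$. Second, Algorithm 1 handles one constraint, and we do not know whether its guarantee is attainable with two. An extension to discounted games is unlikely, since stationary equilibria are PPAD-hard to compute there even without constraints (Daskalakis et al., 2023).

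# Supplementary Material

## A Background and Problem Definition (Section 3)

*Proof of Lemma 1.* Counting the visits to each state shows that every occupancy measure lies in $\mathcal D$. The matrix $\mathcal P_\pi(s,s')=\sum_a\pi(a|s)\mathcal P(s'|s,a)$ is nilpotent or has row sums $\gamma$, so $I-\mathcal P_\pi$ is invertible. If $\rho\in\mathcal D$ factors as in (a), its state marginal equals $\mu(I-\mathcal P_\pi)^{-1}$, and hence $\rho=\rho^\pi$. Every $\rho\in\mathcal D$ factors in this way for some $\pi$, so its total mass is at most $H$. This proves (a).

Invertibility also gives the continuity of $Q^{f,\pi}$. Its range follows because play lasts at most $H$ steps in expectation. Let $A^{f,\pi}(s,a)=Q^{f,\pi}(s,a)-\sum_b\pi(b|s)Q^{f,\pi}(s,b)$. The Bellman equation and the definition of $\mathcal D$ give
$$\langle\rho,f\rangle-V^f(\pi)=\langle\rho,A^{f,\pi}\rangle\qquad\forall\rho\in\mathcal D.\tag{2}$$
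For $\rho=\rho^{\pi'}$, the right side is $\sum_s\rho(s)\sum_a(\pi'(a|s)-\pi(a|s))Q^{f,\pi}(s,a)$, which completes (b).

For (c), condition on the past and on the current state $s$. The recommendation has law $\pi(\cdot|s)$, and the deviation acts as a mixture of maps $\beta$. The conditional expectation of $A^{f_i,\pi}$ at the played action is therefore at most $\tau$. Summing over the steps and applying (2) proves (c). ∎

## B Existence of Constrained Correlated Equilibria (Section 5)

The first proof uses Lemma 5, which we prove in Appendix B.1.

*Proof of Lemma 2.* The matrices $L_j$ act on different coordinates, so they commute. For every $a\in\mathcal A$,
$$\delta_ae^{tL}L_i=\delta_ae^{tL_i}L_i\prod_{j\ne i}e^{tL_j}.$$
Stochastic matrices do not increase the $\ell_1$ norm of row vectors. By Lemma 5, applied on $\mathcal A_i$, the quantity $\|\delta_ae^{tL}L_i\|_1$ tends to $0$, and its integral over $t\ge0$ is at most $4|\mathcal A_i|^2$. Integrating the derivative of $t\mapsto ze^{tL}L_i$ gives
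$$zL_i=-\int_0^\infty(zL)e^{tL}L_i\,dt=-\sum_a(zL)(a)\int_0^\infty\delta_ae^{tL}L_i\,dt.$$
The claim follows from the triangle inequality. ∎

*Proof of Lemma 3.* Let $a^*$ minimize $q$, let $F=\{a:q(a)\le q(a^*)+K\}$, and put $w_i=u_i-q$. A distribution $z$ is a CE if and only if
$$\sum_{a_{-i}}z(a_i,a_{-i})\big[w_i(b_i,a_{-i})-w_i(a_i,a_{-i})\big]\le0\qquad\forall i,\ \forall a_i\ne b_i.$$
Suppose that no $z\in\Delta_F$ satisfies these inequalities. By the minimax theorem, there are weights $L_i(a_i,b_i)\ge0$ for which the weighted sum of the left sides is positive for every $z\in\Delta_F$. Choose the diagonal entries so that each $L_i$ is a generator, and let $L=\sum_iL_i$. Since $q$ is the same for all agents, this reads
$$\sum_{i=1}^nzL_iu_i-zLq>0\qquad\forall z\in\Delta_F.\tag{3}$$

**1. The restarted process:** Redirect to $a^*$ all transitions of $L$ that leave $F$. This gives the generator
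$$\tilde L(a,b)=L(a,b)+\mathbb 1\{b=a^*\}\sum_{b'\notin F}L(a,b'),\qquad a,b\in F.$$
Let $z\in\Delta_F$ be a stationary distribution of $\tilde L$. For $b\notin F$, put $\nu(b)=(zL)(b)\ge0$. Put $\nu=0$ on $F$ and $\theta=\sum_b\nu(b)$. The equation $z\tilde L=0$ gives
$$zL=\nu-\theta\delta_{a^*},\qquad\text{so}\qquad\|zL\|_1=2\theta.$$

**2. The penalty:** By the definition of $F$,
$$zLq=\sum_{b\notin F}\nu(b)\big(q(b)-q(a^*)\big)\ge K\theta.$$

**3. The rewards:** The entries of $zL_i$ sum to zero. Lemma 2 therefore gives
$$zL_iu_i=zL_i\Big(u_i-\frac H2\Big)\le\frac H2\|zL_i\|_1\le4H|\mathcal A_i|^2\theta.$$
Summing over $i$ yields $\sum_izL_iu_i\le K\theta\le zLq$, which contradicts (3). ∎

*Proof of Theorem 1.* Let $\mathcal Q=[0,K+1]^{\mathcal S\times\mathcal A}$. For $(\pi,\rho,q)\in\Pi\times\mathcal C\times\mathcal Q$, define
$$G(\pi,\rho,q)=\sum_{s,a}q(s,a)\big[\rho(s,a)-\rho(s)\pi(a|s)\big].$$

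**1. A fixed point:** Map $(\pi,\rho,q)$ to the set of all triples $(\pi',\rho',q')$ such that:

- $\rho'$ maximizes $G(\pi,\cdot,q)$ over $\mathcal C$;
- $q'$ minimizes $G(\pi,\rho,\cdot)$ over $\mathcal Q$;
- for every $s$, $\pi'(\cdot|s)$ is a CE of $(Q^{r_i,\pi}(s,\cdot)-q(s,\cdot))_i$ and satisfies
$$\pi'(a|s)\Big(q(s,a)-\min_bq(s,b)-K\Big)\le0\qquad\forall a.\tag{4}$$

The domain is nonempty, compact and convex. The values are nonempty by compactness, Lemma 1(b) and Lemma 3. Each condition is a family of weak inequalities that are affine in $(\pi',\rho',q')$ and continuous in all variables. Hence the values are convex and the graph is closed. Kakutani's theorem gives a fixed point $(\pi,\rho,q)$.

**2. The policy is feasible:** Fix $s$. The numbers $e(a)=\rho(s,a)-\rho(s)\pi(a|s)$ sum to zero. If they are not all zero, there are $a,b$ with $e(a)<0<e(b)$. Since $q$ minimizes $G(\pi,\rho,\cdot)$, we have $q(s,a)=K+1$ and $q(s,b)=0$. But $e(a)<0$ forces $\pi(a|s)>0$, which contradicts (4).

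Thus $\rho(s,a)=\rho(s)\pi(a|s)$ everywhere. Lemma 1(a) gives $\rho^\pi=\rho\in\mathcal C$, which is (i).

**3. The price:** Define $p(s,a)=q(s,a)-\sum_b\pi(b|s)q(s,b)$. Then $\|p\|_\infty\le K+1$, and $\langle\rho',p\rangle=G(\pi,\rho',q)$ for every $\rho'\in\mathcal C$. This expression is maximized at $\rho'=\rho$, where it vanishes by Step 2. This proves (ii).

**4. No deviation is profitable:** The price has mean zero under $\pi$ in every state, so $Q^{p,\pi}=p$. Consequently, $Q^{r_i-p,\pi}(s,\cdot)$ differs from $Q^{r_i,\pi}(s,\cdot)-q(s,\cdot)$ by a constant. Hence $\pi(\cdot|s)$ is a CE of $(Q^{r_i-p,\pi}(s,\cdot))_i$, and Lemma 1(c) gives (iii).

Finally, if $\phi\diamond\pi$ is feasible, then (iii) and (ii) give
$$V^{r_i}(\phi\diamond\pi)-V^{r_i}(\pi)\le V^p(\phi\diamond\pi)\le0.\qquad∎$$

*Proof of Corollary 1.* By (i) and (ii), the linear program $\max_{\rho\in\mathcal C}\langle\rho,p\rangle$ has value $0$. Linear programming duality, which needs no Slater condition, gives $\lambda\ge0$ with
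$$\langle\rho,p\rangle\le\sum_j\lambda_j\big(\langle\rho,c_j\rangle-\alpha_j\big)\qquad\forall\rho\in\mathcal D.$$
At $\rho=\rho^\pi$, the left side is zero and every term on the right is nonpositive, so every term vanishes. For any deviation $\phi$ of agent $i$, (iii) now gives
$$V^{r_i}(\phi\diamond\pi)-V^{r_i}(\pi)\le V^p(\phi\diamond\pi)\le\sum_j\lambda_j\big(V^{c_j}(\phi\diamond\pi)-V^{c_j}(\pi)\big).\qquad∎$$

*Proof of Proposition 2.* Let $\mathcal A_1=\mathcal A_2=\mathbb Z_m$, write $d=a_1-a_2$, and let the angle $\omega$ be one $m$-th of a full turn. Set $r_1=(1+\sin\omega d)/2$ and $r_2=1-r_1$. Let $\mathcal C=\{z\}$, where $z(a)=(1+\cos\omega d)/m^2$. Condition (i) forces $\pi=z$.

Under $z$, we have $\mathbb E\cos\omega d=1/2$ and $\mathbb E\sin\omega d=0$. If agent $i$ adds $1$ to its recommendation, it therefore gains $(\sin\omega)/4$. The resulting distributions $z_1,z_2$ satisfy
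$$(z_1+z_2-2z)(a)=2(\cos\omega-1)\cos(\omega d)/m^2.$$
Adding (iii) for the two agents gives
$$\tfrac12\sin\omega\le\langle z_1+z_2-2z,p\rangle\le2(1-\cos\omega)\|p\|_\infty.$$
Hence $\|p\|_\infty\ge\frac14\cot(\omega/2)=\Omega(m)$. ∎

### B.1 Proofs of auxiliary lemmas

In this subsection, $L$ is a generator on a set $X$ of size $m$, and $\mathrm i$ is the imaginary unit. Both lemmas are trivial for $m=1$, so we assume $m\ge2$. By Gershgorin's theorem, every eigenvalue of $L$ is zero or has negative real part.

**Lemma 4 (Resolvent bound).** *For all $x\in X$ and all real $\omega\ne0$,*
$$\|\delta_xL(\mathrm i\omega I-L)^{-1}\|_2\le2\sqrt m.$$

*Proof.* By complex conjugation, we may assume $\omega>0$. Take $g\in\mathbb C^X$ with $\|g\|_2=1$, and set $f=\mathrm i\omega(\mathrm i\omega I-L)^{-1}g$. Then
$$Lf=\mathrm i\omega(f-g)\qquad\text{and}\qquad L(\mathrm i\omega I-L)^{-1}g=f-g.$$
It suffices to prove $|f(x)-g(x)|\le2\sqrt m$.

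Give $\mathbb C$ the real inner product $\langle v,w\rangle=\mathrm{Re}(v\bar w)$, and let $D$ be the convex hull of $f(X)$. We first show that $\operatorname{diam}D\le\sqrt m$. If $D$ is not a point, list its vertices counterclockwise as $w_1,\dots,w_l$, where $2\le l\le m$. Set $w_{l+1}=w_1$ and $d_j=w_{j+1}-w_j$, and choose distinct states $x_j$ with $f(x_j)=w_j$.

The set $D$ lies weakly to the left of each edge, that is, $\langle w-w_j,\mathrm id_j\rangle\ge0$ for all $w\in D$. The number
$$(Lf)(x_j)=\sum_{y\ne x_j}L(x_j,y)\big(f(y)-w_j\big)$$
is a nonnegative combination of such differences. Hence $\langle\mathrm i\omega(w_j-g(x_j)),\mathrm id_j\rangle\ge0$, which means $\langle w_j,d_j\rangle\ge\langle g(x_j),d_j\rangle$.

The terms $|w_{j+1}|^2-|w_j|^2=2\langle w_j,d_j\rangle+|d_j|^2$ sum to zero. With $E=(\sum_j|d_j|^2)^{1/2}$, we obtain
$$\tfrac12E^2=-\sum_j\langle w_j,d_j\rangle\le-\sum_j\langle g(x_j),d_j\rangle\le E.$$
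Thus $E\le2$, and $\operatorname{diam}D\le\frac12\sum_j|d_j|\le\sqrt m$.

Finally, let $\nu$ be a stationary distribution of $L$. From $\nu Lf=0$ we get $\nu g=\nu f\in D$. Therefore
$$|f(x)-g(x)|\le|f(x)-\nu f|+|(\nu-\delta_x)g|\le\sqrt m+\sqrt2\le2\sqrt m.\qquad∎$$

**Lemma 5 (Length of a trajectory).** *For every $x\in X$, the velocity $v(t)=\delta_xe^{tL}L$ tends to $0$, and*
$$\int_0^\infty\|v(t)\|_1\,dt\le4m^2.$$

*Proof.* The matrices $e^{tL}$ are stochastic, hence bounded, so the eigenvalue $0$ of $L$ has no nontrivial Jordan block. It follows that $v(t)$ decays exponentially. Since $v'=vL$ and $v(0)=\delta_xL$,
$$\int_0^\infty e^{-\mathrm i\omega t}v(t)\,dt=\delta_xL(\mathrm i\omega I-L)^{-1}\qquad\forall\omega\ne0.$$

Consider the Hankel operator $\Gamma:L^2(\mathbb R_+;\mathbb R)\to L^2(\mathbb R_+;\mathbb R^m)$ given by
$$(\Gamma\psi)(t)=\int_0^\infty v(t+u)\psi(u)\,du=\Big(\int_0^\infty v(u)\psi(u)\,du\Big)e^{tL}.$$
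The first expression is the restriction to $t\ge0$ of the convolution of $v$ with the reflection of $\psi$. Plancherel's theorem and Lemma 4 thus give $\|\Gamma\|\le2\sqrt m$. The second expression shows that $\Gamma$ has rank $l\le m$.

Take a singular value decomposition $\Gamma=\sum_{j=1}^l\sigma_j\xi_j\langle\psi_j,\cdot\rangle$, with unit vectors $\xi_j,\psi_j$ and $0<\sigma_j\le2\sqrt m$. Each $\xi_j$ lies in the range of $\Gamma$. Each $\psi_j$ lies in $(\ker\Gamma)^\perp$, which is contained in the span of the coordinates of $v$. All these functions are continuous, so the kernel identity
$$v(t+u)=\sum_j\sigma_j\xi_j(t)\psi_j(u)$$
holds for all $t,u\ge0$. Setting $u=t$ and applying the Cauchy–Schwarz inequality,
$$\int_0^\infty\|v(t)\|_2\,dt=2\int_0^\infty\|v(2t)\|_2\,dt\le2\sum_j\sigma_j\le4m^{3/2}.$$
The claim follows from $\|v\|_1\le\sqrt m\,\|v\|_2$. ∎

## C Solving Markov Games with One Shared Constraint (Section 6)

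*Proof of Theorem 2.* All multipliers lie in $[0,\Lambda]$, so all stage payoffs lie in $[-\Lambda H,H]$. A rounded CE is therefore a $\tau_0$-CE, where $\tau_0=(1+\Lambda)H\eta$. If the algorithm stops in Line 1, Lemma 1(c) bounds every gain by $H\tau_0\le\varepsilon$. Assume from now on that it does not.

**1. Line 2 yields a feasible policy:** Suppose that $\pi$ uses only actions of zero gap in the layers after $h$. Then $Q^{c,\pi}=Q^*$ on $\mathcal S_h$. For $s\in\mathcal S_h$, apply Lemma 3 with $u_i=Q^{r_i,\pi}(s,\cdot)$ and $q=\Lambda Q^*(s,\cdot)$. By the choice of $\Lambda$, the stage game has a CE supported on actions of zero gap, and rounding preserves this support condition.

By backward induction, $\pi^+$ minimizes $V^c$, so it is feasible. Throughout Line 3, $\pi^+$ remains feasible and $\pi^-$ remains infeasible.

**2. The two pairs approach each other:** Call two pairs *$h$-close* if their multipliers differ by at most $\eta$ and their policies differ by at most $\eta$ in $\ell_1$ at every state of layers $h,\dots,H$. For $x^+$ and $x^-$, these distances never exceed $\max\{\Lambda,2\}$, and each repetition in phase $h$ halves them. After phase $h$, the two pairs are therefore $h$-close.

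Now let two pairs be $(h+1)$-close, and let $s\in\mathcal S_h$. Apply Lemma 1(b) to the game that starts in layer $h+1$. It shows that the two pairs' stage payoffs at $s$ differ by at most
$$(1+\Lambda)H^2\eta+H\eta\le2(1+\Lambda)H^2\eta.\tag{5}$$

**3. The output almost solves every stage game:** Let $x=(\lambda,\pi)$ be the final value of $x^+$. Fix $h\le H$ and $s\in\mathcal S_h$, and let $y^+,y^-$ be the two pairs at the start of phase $h$. They are $(h+1)$-close. Their distributions at $s$ were produced by $\mathrm{Complete}$, so each is a $\tau_0$-CE of its own stage game.

From phase $h$ on, the multiplier and layers $h,\dots,H$ change only by averaging. On these coordinates, $x$ is a convex combination of $y^+$ and $y^-$. In particular, $x$ is $(h+1)$-close to both. By (5), both distributions are $\tau$-CEs of the stage game of $x$ at $s$, where
$$\tau=\tau_0+4(1+\Lambda)H^2\eta\le5(1+\Lambda)H^2\eta.$$
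The same then holds for their convex combination $\pi(\cdot|s)$.

**4. The output is an $\varepsilon$-equilibrium:** The final pairs are $1$-close, and $\pi^-$ is infeasible. Lemma 1(b) gives
$$\alpha-V^c(\pi)<V^c(\pi^-)-V^c(\pi)\le H^2\eta.$$
Let $\phi$ be a deviation of agent $i$ such that $\phi\diamond\pi$ is feasible. Lemma 1(c) with $f_i=r_i-\lambda c$ gives
$$V^{r_i}(\phi\diamond\pi)-V^{r_i}(\pi)\le H\tau+\lambda\big(\alpha-V^c(\pi)\big)\le6(1+\Lambda)H^3\eta=\varepsilon.$$

**5. Running time:** The entries of $Q^*$ have polynomial bit length. Hence $\log\Lambda$, $N$ and $B$ are polynomial in the input size and $\log(1/\varepsilon)$. The algorithm calls $\mathrm{Complete}$ at most $(H+1)N+2$ times. Each call solves at most $|\mathcal S|$ linear programs, with $|\mathcal A|$ variables and at most $\sum_i|\mathcal A_i|^2$ incentive constraints.

Every stored multiplier and policy entry is a multiple of $2^{-B-(H+1)N}$. Each $Q$-value is a sum of products of $\mathcal O(H)$ such numbers and input entries. It therefore has polynomial bit length, and backward induction computes it in polynomial time. ∎
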